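# On the Order of the Tail of the Overlap Distribution in Models with Continuous Replica Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billoire, Franz and Marinari argued that, with continuous replica symmetry breaking, the free energy cost of an overlap $q>q_{EA}$ is generically cubic in $q-q_{EA}$, and of order five or higher if the cubic coefficient vanishes. We determine the possible orders for Ising mixed $p$-spin models with convex polynomial covariance and a uniform field, assuming that the support of the Parisi measure $\mu$ contains an interval ending at $q_{EA}$. If $\mu([q_{EA}-\epsilon,q_{EA}])$ is of order $\epsilon^n$, then $n$ is an even integer and the quenched cost of the overlap $q_{EA}+\epsilon$ is asymptotic to an explicit multiple of $\epsilon^{2n+3}$. Otherwise both quantities vanish faster than any power. The finite orders are therefore $3,7,11,\dots$, and five never occurs. We realize each of the orders $7,11,\dots$ by an even mixture in a field, and the order seven in zero field by a mixture with a three-spin term.

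## 1 Introduction

The Parisi solution of mean field spin glasses is by now a theorem [4], and so is its continuous structure in the Sherrington–Kirkpatrick (SK) model [5]. Much less is known about the overlaps that this solution excludes, namely those larger than the Edwards–Anderson parameter $q_{EA}$.

Their cost was computed with coupled replicas by Franz, Parisi and Virasoro [2], who found a law ${\cal A}(q-q_{EA})^3$ for the SK model close to $T_c$ (see also [3]). Billoire, Franz and Marinari [1] argued that this law is generic for any model with continuous replica symmetry breaking (RSB). They noted that ${\cal A}$ might vanish accidentally, leaving a cost of order five or higher. In this article we find how far these statements can be improved.

Let $\xi(x)=\sum_{p\ge2}\beta_p^2x^p$ be a nonzero polynomial which is convex on $[-1,1]$. Let $H$ be the mixed $p$-spin Hamiltonian, the centered Gaussian polynomial on $\mathbb R^N$ with covariance
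$$\mathbb E H(\sigma)H(\tau)=N\xi(R),\qquad R=\sigma\cdot\tau/N .$$
The Gibbs measure $G_N$ on $\{-1,1\}^N$ has weights $\exp(H(\sigma)+h\sum_i\sigma_i)$, with $h\ge 0$. The temperature is absorbed in $\xi$ and $h$. The quenched cost, called $\beta F(q)$ in [1], is
$$I(q)=-\lim_{\eta\downarrow0}\lim_{N\to\infty}\frac1N\,\mathbb E\log G_N^{\otimes2}(|R-q|<\eta).$$
All our estimates hold whether the inner limit is read as an upper or as a lower limit.

Let $\mu$ be the Parisi measure and $q_{EA}<1$ the largest point of its support. Let $M$ be the local magnetization at level $q_{EA}$, defined in section 2, and put
$$w=\xi''(q_{EA})^3\,\mathbb E(1-M^2)^3>0 .$$

**Theorem 1.** *Assume that the support of $\mu$ contains a nondegenerate interval ending at $q_{EA}$. Then one of the following holds as $\epsilon\downarrow0$.*

*(a) There are $c_0>0$ and an even integer $n\ge0$ such that*
$$\mu([q_{EA}-\epsilon,q_{EA}])\sim c_0\,\epsilon^n,\qquad I(q_{EA}+\epsilon)\sim\kappa_n\,w\,c_0^2\,\epsilon^{2n+3}.$$
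*Here $\kappa_0=1/(3(1+c_0))$. For $n\ge2$ the constant $\kappa_n$, given by (8) below, is positive and depends only on $n$. In particular $\kappa_2=2291/183708$.*

*(b) Both $\mu([q_{EA}-\epsilon,q_{EA}])$ and $I(q_{EA}+\epsilon)$ are $O(\epsilon^j)$ for every $j$.*

In this class the cubic law thus holds exactly when $\mu$ has an atom at $q_{EA}$, and "five or higher" improves to "seven or higher". The next result shows that no further order can be excluded.

**Theorem 2.** *(i) For every even $n\ge2$ there are an even polynomial $\xi$ and a field $h>0$ such that the support of $\mu$ is a nondegenerate interval and (a) holds with this $n$.*

*(ii) There is a convex mixture of degrees $2,3,4,6$ such that, at $h=0$, the support of $\mu$ is $[0,q_{EA}]$ with $q_{EA}>0$, and (a) holds with $n=2$.*

By Jensen's inequality, the decay rate of the disorder averaged distribution $P_N(q)$ is at most $I(q)$. The cubic law therefore fails for $P_N(q)$ as well in these examples.

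The SK model has $n=0$ at all $T<T_c$ [5]. As a check, the values $w=1$ and $c_0=1-2\tau$ of the truncated model used in [1], with $\tau$ the reduced temperature, give the amplitude $1/6-\tau/2+O(\tau^2)$. This is the coefficient found there in rescaled variables.

The closest rigorous work concerns the variational description of $I$. The Guerra–Talagrand inequality bounds the free energy of two coupled replicas [6], and Panchenko proved that it is sharp when optimized over matrix valued paths [7]. Ben Arous and Jagannath deduced a quenched large deviation principle for the overlap [8]. They showed that $I$ is positive in a punctured neighborhood of a support point with positive replicon eigenvalue. With continuous RSB that eigenvalue is zero. The overlap of the critical SK model on the scale $N^{-1/3}$ is studied in [9].

There are two parts to the proof of Theorem 1. The lower bound on $I$ uses the locked solution of [1, 2] in the Guerra–Talagrand inequality. For the upper bound we construct many pairs of configurations with overlap $q$. We use the martingale duality for the Parisi formula developed by Mourrat [13], the generalized TAP free energy of Chen, Panchenko and Subag [12], and a randomized form of the Hessian ascent of Subag [14]. Related Ising constructions are the incremental algorithms of [15] and the free probability analysis of [16]. Ising mixtures with other prescribed types of Parisi measure are constructed in [17].

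## 2 Large Deviations for $q>q_{EA}$

It is convenient to use the variance of the cavity field as time. Let $t(u)$ be the inverse of $\xi'$ on $[0,\infty)$, which is a concave function, and put
$$L=\xi'(1),\qquad U=\xi'(q_{EA}).$$
For measurable $\zeta:[0,L]\to[0,2]$ and a Brownian motion $B$, define
$$\Phi_u+\tfrac12(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad\Phi(L,x)=\log2\cosh x,$$
$$dX=\zeta\,\Phi_x(u,X)\,du+dB,\qquad X_0=h,$$
and
$$M_u=\Phi_x(u,X_u),\qquad\Gamma(u)=\mathbb EM_u^2,\qquad{\cal P}(\zeta)=\Phi(0,h)-\tfrac12\int_0^L\zeta\,t\,du .$$
A *moment* will mean the expectation of a polynomial in $\Phi_x,\Phi_{xx},\dots$, evaluated at $(u,X_u)$.

We use three standard facts [6, 10, 11]. They are usually stated for distribution functions, but their proofs only use the boundedness of $\zeta$ (see [15] for non-monotone $\zeta$).

- The map $\Phi_x(u,\cdot)$ is a bijection onto $(-1,1)$, and $\Phi_{xx}>0$. Every $\partial_x^j\Phi$ with $j\ge1$ is bounded uniformly in $\zeta$. These derivatives, and the path $X$, are Lipschitz functions of $\zeta\in L^1$ in the supremum norm.
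- One has $dM=\Phi_{xx}\,dB$. Every moment ${\cal M}$ satisfies ${\cal M}'={\cal M}_0+\zeta{\cal M}_1$ for two other moments. In particular
$$\Gamma'=\mathbb E\Phi_{xx}^2,\qquad\Gamma''=\mathbb E\Phi_{xxx}^2-2\zeta\,\mathbb E\Phi_{xx}^3.\tag{1}$$
- The derivative of ${\cal P}$ in the direction $\delta\zeta$ is $\frac12\int\delta\zeta\,(\Gamma-t)\,du$.

The limiting free energy is the minimum of ${\cal P}$ over distribution functions, attained at $\zeta(u)=\mu([0,t(u)])$. By [11, Proposition 1.1], a distribution function is the minimizer if and only if
$$G(u)=\int_u^L(\Gamma-t)\quad\text{is minimal on the support of }d\zeta .\tag{2}$$
In that case $\Gamma=t$ on the support.

For $u\ge U$ one has $\zeta=1$ and $\Phi_x=\tanh x$. We set
$$M=M_U,\qquad\alpha=\mathbb E(1-M^2)^3,\qquad D=t'-\Gamma' .$$
The function $D$ is proportional to the replicon eigenvalue. Its behavior to the right of $U$ is fixed by the behavior of $\zeta$ to the left.

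**Lemma 3.** *Let $\zeta$ take values in $[0,2]$ and equal $1$ on $[U,L]$. Suppose that $t$ is smooth and $\Gamma=t$ on $[U-\delta,U]$. Then, almost everywhere on this interval,*
$$\zeta=\frac{\mathbb E\Phi_{xxx}^2-t''}{2\,\mathbb E\Phi_{xx}^3},\tag{3}$$
*and the right side is smooth up to the endpoints. If, for an integer $k\ge1$ and a real $c$,*
$$1-\zeta(U-s)=c\,s^{k-1}+O(s^k)\qquad(s\downarrow0),\tag{4}$$
*then*
$$D(U+s)=(-1)^{k-1}\frac{2\alpha c}{k}\,s^k+O(s^{k+1})\qquad(s\downarrow0).\tag{5}$$

*Proof.* Equation (3) follows from (1). Each moment has one more derivative than $\zeta$, so (3) gives smoothness by induction. The resulting bounds depend only on $L$, on the derivatives of $t$, and on a lower bound for $\mathbb E\Phi_{xx}^3$.

Under (4), the derivatives of $\zeta$ of order at most $k-2$ do not jump at $U$. The derivative of order $k-1$ jumps by $(-1)^{k-1}(k-1)!\,c$. Hence the derivatives of every moment are continuous at $U$ up to order $k-1$. Now
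$$D'=t''-\mathbb E\Phi_{xxx}^2+2\zeta\,\mathbb E\Phi_{xx}^3 .$$
So $D,\dots,D^{(k-1)}$ are continuous at $U$, and $D^{(k)}$ jumps by $2\alpha(-1)^{k-1}(k-1)!\,c$. Since $D=0$ to the left of $U$, we obtain (5). ∎

From here to the end of section 3, $\zeta$ is the Parisi minimizer and the hypothesis of Theorem 1 holds. By Lemma 3 there are two cases. Either $1-\zeta(U-s)$ and $D(U+s)$ both vanish to all orders, or (4) holds with $c>0$. In the second case (2) gives
$$0\le G(U+s)-G(U)=\int_0^s(s-v)\,D(U+v)\,dv .$$
Comparing with (5), **$k$ must be odd**. This is what excludes the order five.

We put $n=k-1$, so that $c_0=c\,\xi''(q_{EA})^n$. For $q=q_{EA}+\epsilon$ define
$$V=\xi'(q),\qquad\ell=V-U\sim\xi''(q_{EA})\,\epsilon,\qquad\Lambda=\frac{c\,\ell^k}{k}.$$
In this section and the next we use the local coordinate $u=U+\ell s$. Write $f(s)=s^k=f_++f_-$, where $f_+=f\,1_{s>0}$. For bounded $s$, equations (4) and (5) read
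$$D=2\alpha\Lambda f_++O(\ell^{k+1}),\qquad\zeta=1-\frac\Lambda\ell f_-'+O(\ell^k).\tag{6}$$

Both bounds on $I$ will use the same profile $\varphi=f_++e$ on an interval $[s_0,1]$, together with a point $s_1\in(0,1]$.

*The case $k=1$.* Take
$$s_0=0,\qquad s_1=\frac1{1+c},\qquad\varphi(s)=\min\Big\{s,\frac{1-s}{c}\Big\}.$$
Then $e=0$ on $[0,s_1]$, and $e$ decreases linearly to $-1$ on $[s_1,1]$.

*The case $k\ge3$.* Take $s_1=1$. Let $\pi$ be the least squares affine approximation of $f$ on $[s_0,1]$, and let $e=\pi-f$. We choose $s_0\in(-1,0)$ so that $e(s_0)=0$. This is possible by continuity. For $s_0=0$, strict convexity gives $e(0)<0$. For $s_0=-1$ one has $\pi(s)=3s/(k+2)$ and $e(-1)>0$.

The slope and the mean of $\pi$ are positive, so $\pi(1)>0$. Also $e'$ has exactly two zeros, both simple, so $e$ has at most three zeros counted with multiplicity. Being orthogonal to affine functions, $e$ changes sign at least twice in $(s_0,1)$. Hence $e'(s_0)<0$, and the signs of $e$ on this interval are $-,+,-$. The primitive $E(s)=\int_{s_0}^se$ is then negative and afterwards positive, and
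$$E(1)=0,\qquad\int_{s_0}^1E=0,\qquad\int_s^1E\ge0\quad(s_0\le s\le1).\tag{7}$$

In both cases define
$$K=\int_{s_0}^1(2\varphi f_+-\varphi^2)=\frac1{2k+1}-\int_{s_0}^1e^2,\qquad\kappa_n=\frac K{k^2}.\tag{8}$$
For $k=1$ this gives $K=1/(3(1+c))$. For $k\ge3$ the identity $\int fe=-\int e^2$ gives
$$K=\int_{s_0}^1(\varphi^2+2f_-e).\tag{9}$$
By (7), $\int f_-e=-\int f_-''(s)\big(\int_s^1E\big)\,ds\ge0$, so $K>0$. For $k=3$ one finds $s_0=-2/3$ and $\int e^2=625/20412$, which gives the stated value of $\kappa_2$.

Part (a) of Theorem 1 is now the assertion
$$I(q)=(K+o(1))\,\alpha\Lambda^2\ell .\tag{10}$$

## 3 Lower versus Upper Bounds

Our first goal is the lower bound in (10). Let $\tilde\zeta$ be nondecreasing on $[0,V)$, with values in $[0,2]$, and equal to $1$ on $[V,L]$. Then
$$I(q)\ge2\,[{\cal P}(\zeta)-{\cal P}(\tilde\zeta)].\tag{11}$$
This is the Guerra–Talagrand inequality [6, Theorem 6] with zero Lagrange multiplier. The two cavity fields are taken equal up to time $V$, with RSB parameter $\tilde\zeta/2$, and have independent increments afterwards. The bound is continuous in the constrained overlap, so it applies to shrinking windows.

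Put $V_0=U+\ell s_0$ and $V_1=U+\ell s_1$. We take $\tilde\zeta=\zeta$ outside $[V_0,V)$, and write $y(u)=\int_0^u(\zeta-\tilde\zeta)$.

- For $k=1$, let $\tilde\zeta=1-c$ on $[U,V_1)$ and $\tilde\zeta=2$ on $[V_1,V)$. Then $y=\Lambda\varphi$.
- For $k\ge3$, let $\tilde\zeta=1-\Lambda\pi'/\ell$ on $[V_0,V-\ell')$ and $\tilde\zeta=2$ on $[V-\ell',V)$. Choose $\ell'\sim\Lambda\pi(1)>0$ so that $y(V)=0$. For small $\ell$ this function is nondecreasing on $[0,V)$, by (6) and $e'(s_0)<0$. On $[V_0,V-\ell']$ one has $y=\Lambda\varphi+O(\ell^{k+1})$.

In both cases $y$ is supported in $[V_0,V]$ and $\int|y'|=O(\ell^k)$.

Let $\zeta_\theta=\zeta-\theta y'$ for $0\le\theta\le1$, and mark the corresponding objects with the index $\theta$. We claim that, on $[V_0,V]$,
$$\Gamma_\theta'=\Gamma'+2\theta\alpha y+O(\ell^{k+1}).\tag{12}$$
Let ${\cal L}=\partial_u+\frac12\partial_x^2+\frac12\zeta_\theta(\Phi_{\theta,x}+\Phi_x)\partial_x$. Subtracting the two Parisi equations gives
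$${\cal L}\Big(\Phi_\theta-\Phi-\frac\theta2\,y\,\Phi_x^2\Big)=-\frac\theta2\,y\,{\cal L}(\Phi_x^2).$$
The function in parentheses vanishes at $u=L$. The drift of ${\cal L}$ and the function ${\cal L}(\Phi_x^2)$ have bounded $x$-derivatives of all orders. By the maximum principle, the function in parentheses and each of its $x$-derivatives are $O(\int|y|)=O(\ell^{k+1})$.

On $[0,V_0]$ we have $y=0$ and $\zeta_\theta=\zeta$, so Gronwall's inequality gives $X_\theta-X=O(\ell^{k+1})$ there. This proves (12) at $u=V_0$. On $[V_0,V]$ the moments of the two problems differ by $O(\ell^k)$, and $\mathbb E\Phi_{xx}^3=\alpha+O(\ell)$. Thus (1) gives
$$(\Gamma_\theta-\Gamma)''=2\theta\alpha y'+O(\ell^k+\ell|y'|),$$
and (12) follows by integration.

We now integrate the derivative of ${\cal P}(\zeta_\theta)$, and integrate by parts in $u$. By (11), (12) and (6),
$$I(q)\ge\int_0^1d\theta\int y\,(t'-\Gamma_\theta')\,du=\int(yD-\alpha y^2)\,du+O(\ell^{2k+2})=(K+o(1))\,\alpha\Lambda^2\ell .$$

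Our second goal is the matching upper bound. We pass from fields to magnetizations by defining
$$a(u,\Phi_x(u,x))=\Phi_{xx}(u,x),\qquad S(u,m)=\inf_x\,[\Phi(u,x)-xm],$$
with $a(u,m)=0$ for $|m|\ge1$. Then $dM=a(u,M)\,dB$, and $a=1-m^2$ for $u\ge U$ and $|m|\le 1$. Moreover
$$S_{mm}=-1/a,\qquad S_u=-\tfrac12(a+\zeta m^2).\tag{13}$$

We need two regularity remarks. The functions $\Phi_{xx}$ and $\Phi_{xxx}$ have Feynman–Kac representations along $X$, with the bounded potentials $\zeta\Phi_{xx}$ and $3\zeta\Phi_{xx}$. The ratio of their terminal values is bounded by $2$. Hence $|\Phi_{xxx}|\le C\Phi_{xx}$, which says that $a$ is Lipschitz in $m$.

Next, $\Phi_x(u,x)=\mathbb E[\tanh X_L\,|\,X_u=x]$ gives $1-|\Phi_x|\le Ce^{-2|x|}$. Hence $|S_m|\le C+|\log(1-|m|)|$, uniformly in $\zeta$, and $aS_m$ is bounded.

**Proposition 4.** *Let $U\le V_1\le V=\xi'(q)<L$. Let $b(u,m)$ be uniformly Lipschitz in $m$, continuous in $u$ on $[V_1,V]$, and satisfy $0\le b\le Ca$. Let $dY=b(u,Y)\,dB$ with $Y_0=M_0$, and put $\gamma(u)=\mathbb EY_u^2$. Suppose that*
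$$\int_u^{V_1}(\gamma-t)\ge0\ \ (u\le V_1),\qquad\gamma=t\ \text{ on }[V_1,V],\qquad\int_V^u(\gamma-t)\le0\ \ (u\ge V).\tag{14}$$
*Let $r\ge0$ be continuous on $[V_1,V]$ and zero elsewhere. Then, with $a$ and $b$ evaluated at $(u,Y_u)$,*
$$I(q)\le\int_0^L\mathbb E\frac{(b-\sqrt{1+r}\,a)^2}{a}\,du+\int_0^V\zeta\,(\gamma-t)\,du+\int_{V_1}^Vr\,(q-t)\,du.\tag{15}$$

*Proof.* We construct a magnetization vector whose empirical law is close to that of $Y_V$, and then count pairs of configurations around it.

*Step 1: reaching time $V_1$.* We show that, for every $\varepsilon>0$ and large $N$, there is $m^0=m^0(H)\in[-1,1]^N$ whose empirical law is within Wasserstein distance $\varepsilon$ of the law of $Y_{V_1}$, and
$$\frac1N\,\mathbb EH(m^0)\ge\int_0^{V_1}\mathbb Eb\,du-\varepsilon.\tag{16}$$

Round $Y_{V_1}$ to a variable $Y'$ in the grid $\Sigma=j^{-1}\mathbb Z\cap[-1,1]$, and put $u'=\xi'(\mathbb EY'^2)=V_1+O(1/j)$. We apply Panchenko's lower bound [7, Theorem 2], which also holds for odd degrees, as noted after its statement. The vector spin consists of $m\in\Sigma$ and of the indicator vector of $m$, and the Hamiltonian is $\beta H$ acting on the first coordinate. Constraining the self-overlap matrix then constrains the empirical law to any given neighborhood of the law of $Y'$.

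The theorem says that this constrained free energy is asymptotically at least
$$\inf_{\lambda,z}\Big[\Psi(0,0)-\mathbb E\lambda(Y')-\frac{\beta^2}2\int_0^{u'}z\,t\,du\Big].$$
Here $\lambda:\Sigma\to\mathbb R$, the function $z(u)\in[0,1]$ is a nondecreasing step function, and
$$\Psi_u+\tfrac12(\Psi_{xx}+z\Psi_x^2)=0,\qquad\Psi(u',x)=\log\Big(\frac1{|\Sigma|}\sum_{m\in\Sigma}e^{\beta mx+\lambda(m)}\Big).$$
For every bounded adapted process $v$, Itô's formula gives the control inequality
$$\Psi(0,0)\ge\mathbb E\,\Psi\Big(u',B_{u'}+\int_0^{u'}zv\Big)-\frac12\int_0^{u'}z\,\mathbb Ev^2.\tag{17}$$
Take $v_u=\beta Y'_u$, where $Y'_u=\mathbb E[Y'|{\cal F}_u]$, and keep only the term $m=Y'$ in the terminal sum. The bracket is then at least
$$\beta\,\mathbb E[Y'B_{u'}]-\log|\Sigma|+\frac{\beta^2}2\int_0^{u'}z\,(\mathbb EY_u'^2-t)\,du .$$
The last integral is at least $-C/j$, by the first condition in (14) and the monotonicity of $z$. Also $\mathbb E[Y'B_{u'}]=\int_0^{V_1}\mathbb Eb+O(1/j)$. The constrained free energy is at most $\beta\,\mathbb E\max H/N$, with the maximum taken under the same constraint. Taking $\beta=\sqrt j$ and $j$ large proves (16).

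*Step 2: the matrix used for one move.* Write ${\rm tr}$ for the normalized trace, and fix a unit vector $(\rho_0,\dots,\rho_J)$. Consider $m\in\mathbb R^N$ with $|m|\le2\sqrt N$ and a diagonal matrix $A$ with $\|A\|\le C$. Put
$$W=\nabla^2H(m),\qquad\omega=\xi''(|m|^2/N),\qquad\chi=\omega\,{\rm tr}A^2,$$
and suppose $\frac12\le\chi\le2$. With $T_{-1}=0$ and $T_0=1$, define
$$T_{j+1}=WAT_j-\omega\,({\rm tr}A)\,AT_{j-1},\qquad Q=A\sum_{j=0}^J\rho_j\,\chi^{-j/2}\,T_j .$$
We claim that, with probability tending to one and uniformly in $m$ and $A$, the norm $\|Q\|$ is bounded and
$$\begin{gathered}\frac1N\sum_l\big|(QQ^{\sf T})_{ll}-A_{ll}^2\big|=o(1),\qquad{\rm tr}\,Q=\rho_0\,{\rm tr}A+o(1),\\ \tfrac12\,{\rm tr}(Q^{\sf T}WQ)=\sqrt\chi\;{\rm tr}A\sum_j\rho_j\rho_{j+1}+o(1).\end{gathered}\tag{18}$$
By the recursion, it is enough to show that, uniformly also over bounded diagonal matrices $A'$,
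$${\rm tr}(T_i^{\sf T}A'T_j)=\delta_{ij}\,\chi^j\,{\rm tr}A'+o(1)\qquad(i,j\le J+1).\tag{19}$$

For fixed $m$, the compression of $W$ to $m^\perp$ is a GOE matrix with off-diagonal variance $\omega/N$. The remainder has rank at most two. By Voiculescu's theorem [18], the mean of the trace in (19) is computed, up to $o(1)$, by replacing $W$ with a semicircular element free from the diagonal matrices.

Represent this element on Fock space, with vacuum $\Omega$, as ${\sf l}+{\sf l}^*$, where ${\sf l}^*A'{\sf l}=\omega\,{\rm tr}A'$ and ${\sf l}^*A'\Omega=0$. Induction gives $T_j\Omega=({\sf l}A)^j\Omega$. The inner products of these vectors give the right side of (19).

For uniformity, restrict to the event, of probability $1-e^{-cN}$, that the normalized coefficient tensors of $H$ have bounded injective norms. On this event $W$ is bounded and Lipschitz in $m/\sqrt N$, in operator norm. It therefore suffices to consider a net of $e^{O(N)}$ triples $(m,A,A')$. For each triple, truncate the spectrum of the GOE matrix at a large constant. The trace becomes an $O(1/N)$-Lipschitz function of standard Gaussian variables, so a fixed deviation has probability $e^{-cN^2}$. A union bound proves (19).

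*Step 3: from $V_1$ to $V$.* If $V_1=V$, put $m=m^0$ and $g=0$. Otherwise divide $[V_1,V]$ by points $u_i$ with spacing $\Delta$, write $r_i=r(u_i)$, and let $z_i$ be independent standard Gaussian vectors. Define
$$m^{i+1}=m^i+\sqrt\Delta\,Q_iz_i,\qquad g=\sum_i\big(\sqrt{r_i\Delta}\,z_i+2r_i\Delta\,m^i\big).$$
Here $Q_i$ is the matrix of Step 2 at $m^i$, with
$$A={\rm diag}\big(b(u_i,m^i_l)\big)_l,\qquad\rho_j\propto(1+r_i)^{-j/2}.$$
We set $Q_i=0$ if the conditions of Step 2 fail. Call $m$ the last iterate. Below, $o(1)$ refers to the limits $N\to\infty$, $\varepsilon\to0$, $\Delta\to0$ and $J\to\infty$, in this order.

Given the past, $Q_iz_i$ is Gaussian with bounded covariance, and its coordinate variances are given by (18). By the Gaussian Poincaré inequality, empirical averages of Lipschitz functions and empirical second moments concentrate. The empirical law of $m^i$ thus follows the Euler scheme for $Y$, and approaches the law of $Y_{u_i}$ in $W_2$, in probability. Since $\mathbb Eb^2=\gamma'=t'=1/\xi''(t)$ on this interval, $\chi=1+o(1)$. In particular the conditions of Step 2 fail with vanishing probability.

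Expand $H$ to second order at each move. The linear term has mean zero, and the remainder has mean $O_J(N\Delta^{3/2})$. The sequence $m^i$ is a martingale, and as $J\to\infty$
$$\sum_j\rho_j\rho_{j+1}+\rho_0\sqrt r\ \longrightarrow\ \sqrt{1+r}.$$
Hence (18) gives
$$\frac1N\,\mathbb E\big[H(m)-H(m^0)+g\cdot m\big]=\int_{V_1}^V\big(\sqrt{1+r}\;\mathbb Eb+2rt\big)\,du+o(1).\tag{20}$$
Projecting $m$ on $[-1,1]^N$ moves it by $o(\sqrt N)$ and does not affect (20).

*Step 4: counting pairs.* For a law $\nu$ on $[-1,1]$ put $v=\xi'(\int m^2d\nu)$ and
$${\rm TAP}(\nu)=\inf_{\zeta'}\Big[\int S_{\zeta'}(v,m)\,d\nu(m)-\frac12\int_v^L\zeta'\,t\,du\Big],$$
where $\zeta'$ runs over distribution functions on $[v,L]$ and $S_{\zeta'}$ is the function $S$ built from $\zeta'$. This functional is continuous, by the uniform bounds on $S_u$ and $S_m$.

We use [12, Theorem 1]. Consider the $d$-tuples of configurations for which all $\sigma^i\cdot m/N$ and all $\sigma^i\cdot\sigma^j/N$, $i\ne j$, lie within $\delta$ of $|m|^2/N$. The theorem says that
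$$\frac1{dN}\log\sum_{\text{tuples}}\exp\sum_{i\le d}[H(\sigma^i)-H(m)]$$
approximates ${\rm TAP}(\nu_m)$, where $\nu_m$ is the empirical law of $m$. This holds to any given accuracy for small $\delta$ and large $d$, simultaneously for all $m\in[-1,1]^N$, with probability tending to one.

Let
$$Z_2(g)=\sum_{|R-q|<\eta}\exp\big[H(\sigma)+H(\tau)+(h{\bf1}+g)\cdot(\sigma+\tau)\big].$$
The barycenter of a tuple has squared distance at most $N(1/d+3\delta)$ from $m$. Take $d$ even and split the tuples into pairs. Whenever $\big||m|^2/N-q\big|<\eta/2$, we obtain
$$\log Z_2(g)\ge2\big[H(m)+(h{\bf1}+g)\cdot m+N\,{\rm TAP}(\nu_m)\big]-o(1)\,(N+\sqrt N|g|).\tag{21}$$

Let $g^0=\sum_i\sqrt{r_i\Delta}\,z_i$. Gaussian integration gives the first inequality below. The second is Jensen's inequality after the predictable shift $z_i\mapsto z_i+2\sqrt{r_i\Delta}\,m^i$:
$$\begin{aligned}\log Z_2(0)+N(1+q+\eta)\sum_ir_i\Delta&\ge\log\mathbb E_zZ_2(g^0)\\&\ge\mathbb E_z\log Z_2(g)-2\sum_ir_i\Delta\,\mathbb E_z|m^i|^2.\end{aligned}\tag{22}$$
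The exceptional events above contribute $o(N)$, because $N^{-1}\log Z_2(g)$ and the terms in (21), divided by $N$, are uniformly integrable.

It remains to bound the TAP term. Apply the analogue of (17) to the equation with parameter $\zeta'$ on $[V,L]$, with control $Y$. Using $\log2\cosh x\ge xY_L+S(L,Y_L)$, we find
$$\mathbb ES_{\zeta'}(V,Y_V)\ge\mathbb ES(L,Y_L)+\int_V^L\mathbb Eb+\frac12\int_V^L\zeta'\gamma .$$
The third condition in (14) gives $\int_V^L\zeta'(\gamma-t)\ge\int_V^L(\gamma-t)$. We combine this with (16) and (20)–(22). As $N\to\infty$ and then $\eta\to0$, the quantity $N^{-1}\mathbb E\log Z_2(0)$ is at least
$$2\,\mathbb ES(L,Y_L)+2hM_0+2\int_0^L\sqrt{1+r}\;\mathbb Eb+\int_V^L(\gamma-t)+\int_{V_1}^Vr\,(2t-1-q).\tag{23}$$

The process $Y$ stays in $(-1,1)$, and $bS_m$ is bounded. Itô's formula and (13) therefore give
$$\mathbb ES(L,Y_L)+hM_0=\Phi(0,h)-\frac12\int_0^L\Big[\mathbb E\Big(a+\frac{b^2}a\Big)+\zeta\gamma\Big]du .$$
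Subtract (23) from $2{\cal P}(\zeta)$ and complete the square. Since $\mathbb Ea=1-t$ on $[V_1,V]$ and $\zeta=1$ on $[V,L]$, the result is (15). ∎

We now choose the martingale. On $[0,V_0]$ take $b=a$, so that $Y=M$. On $[V_0,V]$ we prescribe $\gamma$ and $r$ as follows.

- For $k=1$: $\gamma=t$ and $r=-2\alpha\Lambda e/t'(U)$. This $r$ is nonnegative and vanishes before $V_1$.
- For $k\ge3$: $\gamma=t+2\alpha\Lambda\ell E$ and $r=0$.

The point $V_0$ lies in the support of $d\zeta$. Hence (2) and (7) give the first two conditions in (14), and (2) also gives $\int_0^{V_0}\zeta(\Gamma-t)=0$.

To realize this $\gamma$ exactly, put on $[V_0,V]$
$$\hat b=\sqrt{1+r}\,a+\Lambda\varphi\,a^2,\qquad b=\vartheta(u)\,\hat b,\qquad\vartheta(u)^2=\frac{\gamma'(u)}{\mathbb E\,\hat b(u,Y_u)^2}.$$
This is a McKean–Vlasov equation. Its coefficient is Lipschitz in the state and in the law, since the denominator stays bounded below on an interval of length $O(\ell)$. It therefore has a unique solution.

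Let $d(u)=\|Y_u-M_u\|_2$. Then $|\vartheta-1|\le C(\ell^k+d)$, so $(d^2)'\le C(\ell^{2k}+d^2)$ and $d=O(\ell^{k+1/2})$. Using (6), in both cases,
$$\mathbb E\hat b^2=\Gamma'+r\,t'(U)+2\alpha\Lambda\varphi+O(\ell^{k+1/2})=\gamma'+O(\ell^{k+1/2}).$$
Thus $\vartheta=1+O(\ell^{k+1/2})$, and
$$\int_{V_0}^V\mathbb E\frac{(b-\sqrt{1+r}\,a)^2}a\,du=\alpha\Lambda^2\ell\,\Big(\int_{s_0}^1\varphi^2+o(1)\Big).\tag{24}$$

On $(V,L]$ take $b=\sqrt{1-\varsigma}\;a$, with $\varsigma=C_0\ell^{k+1}$ and $C_0$ a large constant. This adds $O(\ell^{2k+2})$ to (15). We must check the third condition in (14).

For the diffusion $dZ=(1-Z^2)\,dB$, the function $F(m)=\mathbb E[(1-Z_u^2)^2\,|\,Z_V=m]$ has three derivatives bounded on $[-1,1]$, uniformly in $u\in[V,L]$. By Itô's formula,
$$\mathbb EF(Y_V)-\mathbb EF(M_V)=\frac12\int_{V_0}^V\mathbb E\big[b(v,Y_v)^2F''(Y_v)-a(v,M_v)^2F''(M_v)\big]dv=O(\ell^{k+1}).$$
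So for $\varsigma=0$ we would have $\gamma'=\Gamma'+O(\ell^{k+1})$ on $[V,L]$. A positive $\varsigma$ is a linear time change, and $\Gamma'$ is bounded below. For $C_0$ large it follows that
$$\gamma(u)-t(u)\le-\int_V^uD-c_1\varsigma\,(u-V),\tag{25}$$
where $c_1>0$ does not depend on $C_0$.

By (5), $D\ge0$ on some fixed interval $[U,U+\delta_0]$, so $\gamma\le t$ on $[V,U+\delta_0]$. For larger $u$ we use $-\int_V^uD=(\Gamma-t)(u)+O(\ell^{k+1})$, together with $\int_U^u(\Gamma-t)\le0$ from (2). This gives
$$\int_V^u(\gamma-t)\le C\ell^{k+1}-\tfrac12c_1\varsigma\,(u-V)^2,\tag{26}$$
which is negative for $u\ge U+\delta_0$ if $C_0$ is large. Proposition 4 therefore applies.

For $k=1$ the second term of (15) vanishes. On $[V_1,V]$ one has $V-u=\Lambda\varphi$, so the third term is $\alpha\Lambda^2\ell\,(-2\int e\varphi+o(1))$. Adding (24), we obtain the constant $\int(\varphi^2-2e\varphi)=K$.

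For $k\ge3$ the third term vanishes. By (6) and (7) the second is
$$\int_{V_0}^V(\zeta-1)(\gamma-t)\,du=\alpha\Lambda^2\ell\,\Big(-2\int f_-'E+o(1)\Big)=\alpha\Lambda^2\ell\,\Big(2\int f_-e+o(1)\Big).$$
Adding (24) and using (9), we again obtain $K$. This proves (10).

Finally, suppose that $D$ vanishes to all orders at $U$, and fix any $k\ge3$. Repeat the construction with
$$V_0=U,\qquad V_1=V,\qquad\varphi=r=0,\qquad\gamma=t\ \text{ on }[U,V],\qquad\varsigma=\ell^{k-2}.$$
The estimates leading to (25) and (26) still hold. The right side of (25) is nonpositive for $u\le V+\ell$, and that of (26) is negative for $u\ge V+\ell$. Proposition 4 gives $0\le I(q)\le C\ell^{2k-4}$. This is case (b), and Theorem 1 is proved. ∎

## 4 Models with a Vanishing Cubic Term

We now prove Theorem 2. Fix an odd $k=n+1\ge3$. The idea is to start from a replica symmetric point where the replicon vanishes to order $k$, and to open there a short interval of continuous RSB.

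We consider trial functions $\zeta$ which vanish before $U-\delta$, are continuous with values in $[0,2]$ on $[U-\delta,U]$, and equal $1$ afterwards. In field time, $X$ and $\Gamma$ depend on $\zeta$ and $h$ but not on $\xi$. We may therefore choose $\xi$ after $\zeta$. For small $\delta$ we will choose it continuously in $\zeta$, and close to a fixed mixture, so that
$$D(U+s)=d\,s^k+O(s^{k+1}),\qquad\int_U^uD>0\quad(U<u\le\xi'(1)).\tag{27}$$
The constant $d>0$ will be bounded below uniformly in $\zeta$ and $\delta$.

Both constructions perturb the function
$$\psi(u)=\mathbb E\tanh^2(u+B_u)=1-e^{-u/2}\,\mathbb E\,{\rm sech}\,B_u .$$
The diffusion $dX=\tanh X\,du+dB$ started at $0$ is an equal mixture of $B_u+u$ and $B_u-u$, so $\psi(u)=\mathbb E\tanh^2X_u$ for this diffusion.

*Even mixtures in a field.* Let $x_0,\dots,x_k>0$ and $\omega_0,\dots,\omega_k>0$ be the nodes and weights of the Gauss–Laguerre rule with $k+1$ points. By its error formula, $\sum_j\omega_jx_j^i\le i!$ for all $i\ge0$, with equality for $i\le2k+1$.

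Subtract from each $\omega_j$ the same small positive multiple of $1/\prod_{l\ne j}(x_j-x_l)$. This lowers the $i$-th moment by a multiple of the $k$-th divided difference of $x^i$. The new weights are positive, and their $i$-th moment equals $i!$ for $i<k$ and is smaller for $i\ge k$. With $v=1-e^{-s/2}$, define
$$g(s)=\sum_j\frac{2\omega_j}{x_j}\,(e^{x_jv}-1)-s=2\sum_{i\ge0}\frac{v^{i+1}}{(i+1)!}\Big(\sum_j\omega_jx_j^i-i!\Big).$$
Then $g(s)<0$ for $s>0$, and $g$ has a zero of order exactly $k+1$ at $0$.

Take $h=U$ large, put $\varepsilon=1-\psi(U)$, and choose odd integers $p_j\sim x_j/\varepsilon$. Consider the even mixtures with
$$\xi'(x)=\lambda x+\sum_{j=0}^k\lambda_j\Big(\frac x{\psi(U)}\Big)^{p_j}.$$
We fix the $k+2$ coefficients by requiring that the function
$$s\mapsto\xi'(\Gamma(U+s))-U-s\qquad(s\ge0)\tag{28}$$
has the same Taylor polynomial of degree $k+1$ at $0$ as $g$. This is a square linear system.

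First let $\delta=0$. Then $X_U=U+B_U$, so $\Gamma=\psi$ on $[U,\infty)$. As $U\to\infty$, the formula for $\psi$ gives
$$\frac{1-\psi(U+s)}\varepsilon\to e^{-s/2},\qquad\Big(\frac{\psi(U+s)}{\psi(U)}\Big)^{p_j}\to e^{x_jv},$$
locally uniformly with all derivatives.

The equation of order zero is $\lambda\psi(U)=U-\sum_j\lambda_j$. Use it to eliminate $\lambda$. Since $U\varepsilon\to0$, the other equations converge, in the variable $v$, to an invertible Vandermonde system with solution $\lambda_j=2\omega_j/x_j$.

For large $U$ the system thus has a unique solution, and all its coefficients are positive. Moreover $\xi'(1)-U$ stays bounded, and (28) converges to $g$ in $C^{k+2}$ on bounded intervals. Since the Taylor polynomials agree, (28) is negative for $0<s\le\xi'(1)-U+1$. Fix such a $U$.

For $\delta>0$ we have $|X_U-U-B_U|\le2\delta$. Beyond $U$, the derivatives of $\Gamma$ are expectations of polynomials in $\tanh X_u$. So $\Gamma\to\psi$ there in $C^{k+2}$ on bounded intervals as $\delta\to0$, uniformly in $\zeta$. All the properties just listed persist for small $\delta$. They give (27), and also $\Gamma(U)=t(U)$.

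*Zero field.* Here $k=3$, $h=0$ and $U=\delta$. The reference mixture is
$$\xi_0''(x)=(1+x)^2+\frac{x^4}{40},$$
which is positive on $[-1,1]$. Let $t_0$ be the inverse of $\xi_0'$.

For the diffusion defining $\psi$, the quantities $m_j=\mathbb E\,{\rm sech}^{2j}X_u$ satisfy
$$m_j'=2j(j-1)\,m_j-j(2j-1)\,m_{j+1},\qquad m_1=1-\psi,\qquad m_2=\psi'.$$
It follows that
$$\psi=u-u^2+\tfrac53u^3-\tfrac{13}3u^4+O(u^5),\qquad t_0=u-u^2+\tfrac53u^3-\tfrac{10}3u^4+O(u^5).$$

We also have $\psi<t_0$ for all $u>0$. To see this, write $\psi'=v(\psi)$. The inequality $m_3\ge m_2^2/m_1$ gives $v'(x)\le4-6v/(1-x)$, with $v(0)=1$. Hence, for $0\le x<1$,
$$v(x)\le\tfrac45(1-x)+\tfrac15(1-x)^6\le(1+x)^{-2}-\frac{x^4}{32}.$$
The second inequality follows by integrating $6(1+x)^{-4}-6(1-x)^4\ge3x^2/8$ twice. Therefore $\xi_0''v<1$ for $x>0$, and so $\xi_0'(\psi(u))<u$.

Now let
$$\xi''(x)=\lambda_0+\lambda_1x+\lambda_2x^2+\frac{x^4}{40},$$
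with $\lambda$ close to $(1,2,1)$. The map $\lambda\mapsto(t',t'',t''')(0)$ has a triangular invertible differential. For small $\delta$, the implicit function theorem gives $\lambda$ such that $t',t'',t'''$ equal the corresponding right derivatives of $\Gamma$ at $U=\delta$. The function $s\mapsto\int_U^{U+s}D$ then vanishes at $0$ with its first three derivatives. It converges to $t_0-\psi$ in $C^5$ on bounded intervals, uniformly in $\zeta$. This gives (27).

*The fixed point.* In either construction, let ${\cal T}\zeta$ be the right side of (3) on $[U-\delta,U]$, computed with the mixture chosen for $\zeta$. Since $D'(U+)=0$, we have ${\cal T}\zeta(U)=1$. The Lipschitz constant of ${\cal T}\zeta$ is bounded uniformly in $\zeta$ and $\delta$. For small $\delta$, the map ${\cal T}$ therefore sends $C([U-\delta,U];[0,2])$ continuously into a compact subset of itself. By Schauder's theorem it has a fixed point $\zeta$.

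At the fixed point $D'=0$ on $[U-\delta,U]$ and $D(U)=0$, so $\Gamma-t$ is constant there. The constant is zero. In the first construction this follows from $\Gamma(U)=t(U)$, and in the second from $\Gamma(0)=t(0)=0$.

Lemma 3 now applies, with derivative bounds independent of $\delta$. Comparing (5) with (27), the Taylor expansion of $1-\zeta(U-s)$ begins with $c\,s^{k-1}$, where $c=kd/(2\alpha)$ is bounded below. Hence, for $\delta$ small,
$$\zeta'(U-s)=c\,(k-1)\,s^{k-2}+O(s^{k-1})>0\qquad(0<s\le\delta).$$
So $\zeta$ is a distribution function, and the support of $d\zeta$ is $[U-\delta,U]$.

It remains to check (2). The function $G$ is constant on this interval. To its right, $\Gamma<t$ by (27). To its left, which concerns only the first construction, $\zeta=0$ and $\Gamma$ is convex by (1). There $\Gamma-t$ is convex with a double zero at $U-\delta$, so $\Gamma\ge t$.

Thus $G$ is minimal on the support, and $\zeta$ is the Parisi minimizer of the mixture we have built. It satisfies (4) with the prescribed $k$, which proves Theorem 2. ∎

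## 5 Conclusions

For Ising mixed $p$-spin models with convex polynomial covariance and continuous RSB up to $q_{EA}$, the tail beyond $q_{EA}$ is determined by the weight of the Parisi measure just below it. Whenever this weight vanishes to finite order or stays positive,
$$I(q_{EA}+\epsilon)\asymp\epsilon^3\,\mu([q_{EA}-\epsilon,q_{EA}])^2,$$
and we have computed the limiting ratio. This proves the cubic law of [1] for the quenched cost when there is an atom at $q_{EA}$. Without the atom, stability of the Parisi solution forces the density of $\mu$ to vanish at $q_{EA}$ as well. The order of the cost then jumps from three to at least seven, and the finite orders that occur are exactly $3,7,11,\dots$

Three questions are left open here. Our examples break the spin reversal symmetry assumed in [1], through a field or a three-spin term. Theorem 1 covers even mixtures in zero field, but we have not shown that $n>0$ occurs among them. We do not know whether case (b) occurs. Finally, for the disorder averaged distribution we have only bounded the decay rate from above.
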